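# Generalized entropies of systems with finite quantum memory: existence, universality, and the limits of classification by exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanel and Thurner proposed to classify statistical systems by two scaling exponents $(c,d)$ of their extensive trace-form entropy. This presupposes that such an entropy exists and that two scaling ratios converge. We test both assumptions on all finite-alphabet sequences produced by repeating a measurement on a finite-dimensional quantum system, hidden Markov chains included. Extensive here means of order $N$ up to constant factors. Every such source has a positive Boltzmann-Gibbs entropy rate, or is frozen, or is a transient process with an extensive entropy of first exponent $0<c<1$. In the last case the second scaling ratio is bounded above and below, and this property fixes the entropy up to constant factors. Conversely, every admissible entropy with $0<c<1$ and bounded ratio is extensive for some source after division by a power of $\ln(1/x)$. No division is needed if post-selection is allowed. Finally we give a six-level source with a parameter $\theta\in[0,1]$ such that, for almost every $\theta$, no entropy with exponents $(c,d)$ is extensive. No countable list of measurable invariants classifies the entropies of this family.

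---

Generalized entropies are meant to restore extensivity where Boltzmann-Gibbs (BG) entropy loses it. They are usually taken in the form
$$S_g[p]=\sum_i g(p_i).$$
Following Hanel and Thurner [1], we call $g$ *admissible* if it is continuous and concave on $[0,1]$ with $g(0)=0$. These conditions express the first three Khinchin axioms. In [1] admissible entropies are sorted by two scaling laws,
$$\lim_{x\to0}\frac{g(zx)}{g(x)}=z^c, \tag{1}$$
$$\lim_{x\to0}\frac{g(x^{1+a})}{x^{ac}g(x)}=(1+a)^d . \tag{2}$$
The class $(c,d)$ is represented by an entropy $S_{c,d}$ whose $g$ behaves like $x^c(\ln 1/x)^d$.

To turn this into a classification of *systems*, one must know that a given system has an extensive entropy and that the limits exist for it. Under equidistribution this reduces to inverting a prescribed growth law for the number of states [2]. Further exponents, attached to iterated logarithms, were added in [3]; see [4] for a review. For non-uniform distributions there are particular models [5,6], and there are results on $g$-entropy rates of stationary processes [7]. These works do not determine which entropies a general class of microscopic dynamics can produce.

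We address this question for systems with a finite-dimensional classical or quantum memory. Apart from BG systems and frozen systems, an extensive entropy always exists and can be chosen to obey Eq. (1). Eq. (2) survives in the weaker form
$$g(x^{1+a})\asymp x^{ac}g(x)>0\qquad(0\le a\le1,\ x\text{ small}), \tag{3}$$
which we call the *bounded scaling law*. Here $\asymp$ and $\lesssim$ denote equality and inequality up to constant factors. Apart from a power of $\ln(1/x)$, Eq. (3) is the only restriction.

The closest mathematical work concerns matrix products. For absorbing Markov chains with visible states, Bochkarev and Lerner [8] found the exponent that plays the role of $c$ in the rank-frequency law. They also decided when that law is a pure power. The pressure of reducible matrix families was analyzed in [9], and logarithmic corrections for triangular recursions in [10]. The growth of the *largest* product of length $n$ is studied in [11], and Morris [12] showed that it need not have a power-law exponent. Here we need sums over *all* products, and we must realize prescribed growth functions.

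## Asymptotic properties of sources with finite memory

A *quantum source* consists of a density matrix $\rho$ on a finite-dimensional Hilbert space and a completely positive map $\mathcal E_x$ for each symbol $x$ of a finite alphabet $\Sigma$. The sum of these maps preserves the trace. The states of the system of size $N$ are the words $w=x_1\dots x_N$, with probabilities
$$p(w)=\operatorname{Tr}\,\mathcal E_{x_N}\cdots\mathcal E_{x_1}(\rho).$$
Finite hidden Markov chains are the case in which all states are diagonal. We write
$$S_g(N)=\sum_{|w|=N}g(p(w)),\qquad Z_s(N)=\sum_{|w|=N}p(w)^s ,$$
and call $S_g$ *extensive* if $S_g(N)\asymp N$ for large $N$.

A function $\ell:[0,\infty)\to(0,\infty)$ is *moderate* if $\ell(t')\asymp\ell(t)$ for $t\le t'\le2t+1$. Eq. (3) says that $g(e^{-t})\asymp e^{-ct}\ell(t)$ for large $t$, with $\ell$ moderate. Eq. (2) implies Eq. (3), because the limit defining regular variation is locally uniform [13, Theorem 1.2.1].

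Every source is of exactly one of three kinds (Supplementary Information, SI, Theorem 1).

- **BG sources.** The ratio $S_{\rm BG}(N)/N$ has a positive limit.
- **Frozen sources.** $Z_s$ is bounded for every $s>0$. Every entropy with $c>0$ then stays bounded.
- **Anomalous sources.** There is a $c\in(0,1)$ such that $Z_s$ grows exponentially for $0<s<c$ and is bounded for $s>c$. At the threshold,
$$Z_c(N)\asymp N\,\Phi(N), \tag{4}$$
where $\Phi$ is nondecreasing and moderate.

An anomalous source is not stationary. It locks into a periodic sequence with probability one, and its generalized entropy comes from the many rare trajectories that lock late.

## The derivation of entropy

Consider an anomalous source, and let $g(e^{-t})\asymp e^{-ct}\ell(t)$ with $\ell$ moderate. Up to a bounded additive term,
$$S_g(N)\asymp\sum_{n\le N}\ell(n)\,\Phi(n). \tag{5}$$
The extensive entropy is therefore given near $x=0$ by
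$$g(x)\asymp\frac{x^c}{\Phi(\ln 1/x)} . \tag{6}$$
It has an admissible representative obeying Eq. (1). Every extensive entropy with a bounded scaling law has the form (6), so we call it *the entropy of the source*.

## Classification of the entropies that occur

Fix $0<c<1$ and an integer $k\ge1$. Suppose that $\Phi$ is moderate and that, for some $kc<\alpha\le\alpha'<k$,
$$\lambda^{\alpha}\lesssim\frac{\Phi(\lambda t)}{\Phi(t)}\lesssim\lambda^{\alpha'}\qquad(\lambda,t\ge1). \tag{7}$$
Then a quantum source with $3k+3$ levels satisfies Eq. (4) with this $c$ and $\Phi$ (SI, Theorem 2). Within these bounds $\Phi$ can be prescribed at every scale.

Any moderate function satisfies Eq. (7) for large $k$ after multiplication by a suitable power. This gives the classification:

> For $0<c<1$, and modulo constant factors and powers of $\ln(1/x)$, the entropies of quantum sources are exactly the admissible entropies obeying the bounded scaling law.

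A *post-selected* source is a source conditioned on not emitting a designated failure symbol in its first $N$ steps. With post-selection, every admissible $g$ obeying Eq. (3) with $0<c<1$ is itself extensive for some source. This includes every class $(c,d)$ with $0<c<1$ and $d\in\mathbb R$.

The mechanism is interference. One branch of the source holds a qubit prepared in a state that depends on a number $\theta$. Its amplitude nearly cancels when the emitted symbols spell the leading digits of $\theta$. Such a record reveals that another, classical, branch was taken. The probability of these records depends on the digits, so the $j$-th digit sets the slope of $\ln\Phi$ against $\ln N$ at $\ln N\asymp j$.

## Special cases

| Source | $\Phi(t)$ | Class |
|---|---|---|
| Positive entropy rate | – | $(1,1)$ |
| Independent symbols of probabilities $q_i$ until a stop symbol, with $\sum_i q_i^c=1$ | $1$ | $(c,0)$ |
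| $k$ copies of that source in succession, with visible changeovers | $t^{k-1}$ | $(c,1-k)$ |
| Six-level source, rational $\theta$ | $t^{-d}$ | $(\frac14,d)$ |
| Six-level source, almost every $\theta$ | Eq. (8) | none |

The six-level source is defined in the SI. It has $c=1/4$ for all $\theta\in[0,1]$. If $u_j$ is the number of ones among the first $j$ ternary digits of $\theta$, then
$$\Phi_\theta(n_j)\asymp3^{j/2},\qquad n_j=3^{j/2}\,3^{u_j}\,5^{\,j-u_j}. \tag{8}$$

## A note on further exponents

One might try to repair the classification by adding exponents, as in [3]. For the six-level family this is impossible (SI, Theorem 3). Every measurable real invariant of the entropy, taken up to constant factors, has the same value for almost all $\theta$. Yet for almost every pair $(\theta,\theta')$, the entropy of $\theta$ evaluated on the source $\theta'$ satisfies
$$\liminf_{N\to\infty} S_g(N)/N=0,\qquad \limsup_{N\to\infty} S_g(N)/N=\infty . \tag{9}$$

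## Discussion

For anomalous sources, the existence of an extensive entropy and of the exponent $c$ follows from the dynamics. Convergence in Eq. (2) does not. It is easy to invent a concave function that violates Eq. (2). Here such functions are forced by a six-level system at almost every value of its parameter. The invariant that replaces $d$ is the growth type of the whole function $\Phi$.

Our results concern orders of magnitude. We do not prove that $S_g(N)/N$ converges for anomalous sources. Nor do we determine the exact set of functions $\Phi$ when neither a power of the logarithm nor post-selection is allowed. In particular, we do not decide whether $-c<d<0$ can then occur.

---

# Supplementary Information

This supplement contains the proofs. Implied constants, and the positive constants $C$ and $\kappa$, may depend on the source and the entropy. They never depend on words or their lengths. We often use $(\sum a_i)^c\le\sum a_i^c$ for $a_i\ge0$ and $0<c\le1$.

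## Proposition 1

**Proposition 1.** *Let $0<c<1$ and let $\ell$ be moderate. There is a nondecreasing admissible $g$ that obeys Eq. (1) and satisfies $g(e^{-t})\asymp e^{-ct}\ell(t)$ for $t\ge0$.*

*Proof.* Let $\tilde\ell$ agree with $\ell$ at $t=1,2,4,\dots$, be a power law between these points, and be constant on $[0,1]$. Then $\tilde\ell\asymp\ell$. The ratio $\tilde\ell(t+u)/\tilde\ell(t)$ is at most $C(1+|u|)^C$, and for fixed $u$ it tends to $1$ as $t\to\infty$. Put
$$g(x)=\int_0^\infty e^{-ct}\,\tilde\ell(t)\min(1,xe^t)\,dt .$$
This function is admissible and nondecreasing. By dominated convergence,
$$\frac{e^{ct}g(e^{-t})}{\tilde\ell(t)}\longrightarrow\int_{\mathbb R}e^{-cu}\min(1,e^u)\,du=\frac1{c(1-c)} .$$
Both claims follow. ∎

## Proposition 2 on matrix products, and its proof

For complex $m\times m$ matrices $A_x$, $x\in\Sigma$, write $A_w=A_{x_1}\cdots A_{x_n}$ and
$$M_s(n)=\sum_{|w|=n}\|A_w\|^s,\qquad \mathcal P(s)=\lim_{n\to\infty}\tfrac1n\ln M_s(n).$$
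We use an operator norm, so $M_s$ is submultiplicative and $M_s(n)\ge e^{n\mathcal P(s)}$.

**Proposition 2.** *Let $0<c<1$ and $\mathcal P(c)=0$. Put $M=M_c$ and $\Phi(t)=\max_{0\le n\le t}M(n)$. Then $\Phi$ is moderate, and*
$$\sum_{n\le k\le3mn}M(k)\gtrsim n\,\Phi(n). \tag{S1}$$

*Proof.* We have $M\ge1$, and $M(n+j)\lesssim M(n)$ for bounded $j\ge0$.

Bring the matrices to block upper triangular form with irreducible diagonal blocks $A_x^{(i)}$. Let $\mathcal A$ be the algebra spanned by all $A_w$, including the identity. It is spanned by the $A_u$ with $|u|\le L$, for some $L$. We call these words *short*. Let $\Delta X$ be the block-diagonal part of $X\in\mathcal A$. A product of $m$ elements of $\ker\Delta$ is zero.

*Step 1: the diagonal blocks.* This step is standard; see [9]. By Burnside's theorem the short products span the full matrix algebra of each block. Hence
$$\max_{u\text{ short}}\|XA^{(i)}_uY\|\gtrsim\|X\|\,\|Y\|.$$
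The sums $M^{(i)}(n)=\sum_{|w|=n}\|A^{(i)}_w\|^c$ are therefore both submultiplicative and, up to a constant, supermultiplicative. Their exponential growth rate is at most zero. So either $M^{(i)}\asymp1$, and we call the block *critical*, or $M^{(i)}(n)\lesssim e^{-\kappa n}$.

*Step 2: substitution by short words.* Fix a linear right inverse of $\Delta:\mathcal A\to\Delta\mathcal A$. It assigns to each $X\in\mathcal A$ a combination $D(X)$ of short products, with $\Delta D(X)=\Delta X$ and with coefficients $\lesssim\|\Delta X\|$. For all matrices $Y,Y'$,
$$\|Y D(X)Y'\|^c\lesssim\|\Delta X\|^c\sum_{u\text{ short}}\|YA_uY'\|^c. \tag{S2}$$

Cut a word $w$ of length $k$ into $m$ pieces $w_1,\dots,w_m$, each of length at least $\lfloor k/m\rfloor$. Then
$$\prod_{j=1}^m\big(A_{w_j}-D(A_{w_j})\big)=0 .$$
Expanding expresses $A_w$ as a signed sum of products in which at least one factor $A_{w_j}$ is replaced by $D(A_{w_j})$. Apply (S2) and sum over $w$. By Step 1, the sum over each replaced piece is bounded. Thus
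$$M(k)\lesssim\Phi\big(k-\lfloor k/m\rfloor+mL\big).$$
It follows that $\Phi(k)\lesssim\Phi((1-\frac1{2m})k)$. A bounded number of iterations shows that $\Phi$ is moderate. In particular, $\Phi$ grows at most polynomially.

*Step 3: substitution by long words.* We claim that for every $n'\ge1$ there is a $z\in\mathcal A$ whose critical blocks are identity matrices and which satisfies
$$\|YzY'\|^c\lesssim\sum_{n'\le|v|\le n'+2L}\|YA_vY'\|^c \tag{S3}$$
for all $Y,Y'$, with a constant independent of $n'$.

For a linear functional $\varphi$ on $\mathcal A$, put
$$\nu(\varphi)=\sum_{n'\le|v|\le n'+2L}|\varphi(A_v)|^c .$$
Let $\mathcal B$ be the image of $\mathcal A$ in the critical blocks. By the density theorem, $\mathcal B$ is a direct sum of full matrix algebras, one for each isomorphism class of critical blocks.

Suppose that $\varphi$ factors through $\mathcal B$, and that its largest component belongs to block $i$. The matrix units of that summand are fixed combinations of the images of short products. Therefore
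$$\max_{u,u'\text{ short}}|\varphi(A_uA_vA_{u'})|\gtrsim\|\varphi\|\,\|A^{(i)}_v\|.$$
Summing $c$-th powers over $|v|=n'$ gives $|\varphi(1)|^c\lesssim\nu(\varphi)$.

The function $\nu$ is subadditive and homogeneous of degree $c$. By Carathéodory's theorem, $\nu\le2m^2+1$ on the convex hull of $\{\nu\le1\}$. So $\nu^{1/c}$ is equivalent to a seminorm, uniformly in $n'$.

By Hahn-Banach, the map $\varphi\mapsto\varphi(1)$ extends from the functionals that factor through $\mathcal B$ to all functionals, with the bound $C\nu^{1/c}$. The extension is evaluation at some $z\in\mathcal A$, and the image of $z$ in $\mathcal B$ is $1$. Applying the bound to the entries of $X\mapsto YXY'$ gives (S3).

*Step 4: proof of (S1).* Let $k\le n$, $a=\lfloor k/m\rfloor$ and $n\le n'\le2n$. Take $z$ from Step 3. Its diagonal blocks are bounded, by (S3) and Step 1.

For $|w|=a$, put $X_w=(1-z)A_w$. The critical blocks of $X_w$ vanish, so $\sum_w\|\Delta X_w\|^c\lesssim e^{-\kappa a}$. For words $w_1,\dots,w_m$ of length $a$,
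$$\prod_{j=1}^m\big(A_{w_j}-zA_{w_j}-D(X_{w_j})\big)=0 .$$
Expand, apply (S2) and (S3), and sum over the words. Separating the terms without $z$ from those with $z$ gives
$$M(k)\lesssim M(ma)\lesssim e^{-\kappa a}\,\Phi(ma+mL)+\sum_{i=0}^m\sum_{j=1}^mM(ia+jn').$$
The first term is bounded, and it is absorbed by the second because $M\ge1$. All lengths $ia+jn'$ lie in $[n,3mn]$. Sum over $n'$ and maximize over $k$ to obtain (S1). ∎

## Theorem 1 and proof

For a measure $\mu$ on $\Sigma^{\mathbb N}$ and a word $w$, define $(T_w\mu)(E)=\mu(wE)$. A probability measure $P$ has *finite rank* if the complex span $\mathcal V$ of all $T_wP$ is finite-dimensional. Quantum sources have finite rank, because $T_wP$ depends linearly on the unnormalized state after $w$.

**Theorem 1.** *Every finite-rank process over a finite alphabet is of exactly one of the three kinds: BG, frozen or anomalous. In the anomalous case:*

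*(a) Eq. (5) holds, up to a bounded additive term, for every bounded $g$ with $g(0)=0$ and $g(e^{-t})\asymp e^{-ct}\ell(t)$ for large $t$, where $\ell$ is moderate.*

*(b) There is an extensive admissible entropy obeying Eqs. (1), (3) and (6).*

*(c) Every extensive admissible entropy that obeys Eq. (3), with any exponent, satisfies Eq. (6).*

*Proof.* *Step 1: the entropy rate.* The shift $T=\sum_xT_x$ is a contraction of $\mathcal V$ in total variation. So the averages $\pi_k=k^{-1}\sum_{j<k}T^jP$ converge in norm to a stationary probability measure $\pi\in\mathcal V$; compare [14].

For fixed $k$, the BG block entropies of $P$ and $\pi_k$ differ by a bounded amount. By the Fannes inequality, those of $\pi_k$ and $\pi$ differ by at most $N\|\pi_k-\pi\|\ln|\Sigma|+\ln2$. Hence $S_{\rm BG}(N)/N$ tends to the entropy rate of $\pi$.

If this rate is positive, the source is of BG type. Jensen's inequality gives $Z_s\ge e^{(1-s)S_{\rm BG}}$ for $s<1$, which excludes the other two kinds. From now on, suppose the rate is zero.

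*Step 2: locking.* In the two-sided version of $\pi$, the past determines the future. The conditional laws of the future given the last $n$ symbols therefore converge weakly, almost surely, to the point mass at the actual future. These laws belong to $\mathcal V$, which is weakly closed. So $\pi$ is carried by
$$F=\{\omega:\delta_\omega\in\mathcal V\}.$$
The set $F$ is finite, because distinct point masses are linearly independent. The shift maps it into itself, so its elements are eventually periodic.

Let $\tau(\omega)$ be the first time at which the shifted sequence lies in $F$. The numbers $P(\tau>n)=T^nP(F^c)$ decrease, and their averages tend to $\pi(F^c)=0$. Hence $|\mu|(\tau>n)\to0$ for every $\mu\in\mathcal V$. In particular, all these measures are carried by the countable set $\{\tau<\infty\}$.

Let $A_x$ be the matrix of $T_x$, acting on row vectors, on the quotient of $\mathcal V$ by $\operatorname{span}\{\delta_\omega:\omega\in F\}$. The quotient norm is $|\mu|(F^c)$. Since
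$$\sum_{|w|=n}|T_w\mu|(F^c)=|\mu|(\tau>n),$$
we have $M_1(n)\to0$. Submultiplicativity gives $M_1(n)\lesssim e^{-\kappa n}$.

*Step 3: comparison with matrix products.* For $0<s<1$, put
$$L_s(n)=\sum_{\tau(\omega)=n}P(\{\omega\})^s .$$
A word $w$ of length $n$ begins at most $|\Sigma||F|$ sequences with $\tau=n+1$. Each has probability at most $\|A_w\|$.

For the opposite direction, finitely many $T_uP$ span the quotient. Finitely many evaluations at points $\omega$ with $0<\tau(\omega)<\infty$ separate it. Taking the maximum over these $u$ and $\omega$ gives $\|A_w\|\lesssim\max P(\{uw\omega\})$. Also $\tau(uw\omega)=|u|+n+\tau(\omega)$. Consequently
$$L_s(n+1)\lesssim M_s(n)\lesssim\sum_{j=1}^{C}L_s(n+j). \tag{S4}$$

For $|w|=N$ we can write
$$p(w)=\sum_{\omega\in F}P(\{w\omega\})+p^*(w),\qquad 0\le p^*(w)\le\|A_w\|.$$
A nondecreasing admissible $g$ is subadditive, so
$$\frac1{|F|}\sum_{\tau(\omega)\le N}g(P(\{\omega\}))\le S_g(N)\le\sum_{\tau(\omega)\le N}g(P(\{\omega\}))+\sum_{|w|=N}g(p^*(w)). \tag{S5}$$

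*Step 4: the exponent.* If $\mathcal P(s)<0$ for all $s>0$, then (S4) and (S5) with $g(x)=x^s$ show that the source is frozen.

Otherwise $\mathcal P$ is finite and convex on $(0,\infty)$. It is strictly decreasing, because $\|A_w\|\lesssim e^{-\kappa|w|}$, and $\mathcal P(1)<0$. So it has a unique zero $c\in(0,1)$. By (S4) and (S5), $Z_s$ grows exponentially for $s<c$ and is bounded for $s>c$.

Take $\Phi$ from Proposition 2. Together with (S4), that proposition gives
$$L_c(n)\lesssim\Phi(n),\qquad\sum_{n\le k\le Cn}L_c(k)\gtrsim n\,\Phi(n). \tag{S6}$$
Now (S5) yields Eq. (4), and the source is anomalous.

*Step 5: the entropy.* At most $1/x_0$ words have probability above $x_0$. Changing $g$ away from zero therefore changes $S_g$ by a bounded amount. To prove (a), we may thus use the function $g$ of Proposition 1.

Consider at most $C|\Sigma|^n$ numbers $x\in[0,1]$, each at most $Ce^{-\kappa n}$. Fix a large constant $K$. If $x\ge e^{-Kn}$, then $g(x)\asymp\ell(n)x^c$. The numbers $x<e^{-Kn}$ contribute $O(e^{-n})$ to both $\sum g(x)$ and $\ell(n)\sum x^c$.

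Apply this to the atoms with $\tau=n$, and with $n=N$ to the numbers $p^*(w)$. Up to bounded additive terms, (S5) becomes
$$\sum_{n\le N}\ell(n)L_c(n)\lesssim S_g(N)\lesssim\sum_{n\le N}\ell(n)\Phi(n).$$
Use the second inequality of (S6) at $n=1,2,4,\dots$. The intervals $[n,Cn]$ have bounded overlap, and $\ell$ and $\Phi$ are moderate. Hence the two outer sums are comparable. This proves (a).

Taking $\ell=1/\Phi$ in Proposition 1 proves (b).

For (c), let $g$ be the entropy in (b), and let $g'$ be another extensive entropy obeying Eq. (3). If its exponent differs from $c$, then $g'/g$ tends to $0$ or $\infty$ as $x\to0$. So does $S_{g'}(N)/N$ as $N\to\infty$, which is impossible.

Hence (a) applies to $g'$. The corresponding moderate function $f=\ell\,\Phi$ satisfies $\sum_{n\le N}f(n)\asymp N$. The terms with $N/2\le n\le N$ show that $f\lesssim1$. For small fixed $\varepsilon$ it follows that $\sum_{\varepsilon N\le n\le N}f(n)\gtrsim N$, so $f(N)\gtrsim1$. This is Eq. (6). ∎

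## Defining the qubit source

Fix $0<c<1$, an integer $k\ge1$, an integer base $b\ge3$, and a set of digits $I\subset\{0,\dots,b-1\}$. Choose weights $q_i>0$, $i\in I$, such that
$$\sum_iq_i\le\tfrac18,\qquad\sum_iq_i^c<1,\qquad q_i^c>b^{-2(1-c)}. \tag{S7}$$
For a string $y$ of digits, put $q(y)=\prod_jq_{y_j}$ and $x(y)=\sum_jy_jb^{-j}$. We also require
$$q(y)\asymp q(y')\quad\text{whenever } |y|=|y'|=j\text{ and }|x(y)-x(y')|\le4b^{-j}. \tag{S8}$$

Condition (S8) holds in the two cases that we use.

- If $I=\{0,b-1\}$, strings that first differ at position $i$ have $|x(y)-x(y')|\ge b^{-i}$. The strings in (S8) then differ in boundedly many digits.
- If $b=3$, $I=\{0,1,2\}$ and $q_0=q_2$, neighbouring strings have the form $y\,i\,2\dots2$ and $y\,(i+1)\,0\dots0$. Their weights are comparable.

Let $\theta=\sum_{j\ge1}\theta_jb^{-j}$ with $\theta_j\in I$, and set
$$\psi=\frac1{\sqrt{1+\theta^2}}\begin{pmatrix}1\\-\theta\end{pmatrix},\qquad G_i=\begin{pmatrix}1/b&0\\ i/b&1\end{pmatrix}.$$
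Then $\|G_i\|^2\le2$. For $G_y=G_{y_{|y|}}\cdots G_{y_1}$,
$$\|G_y\psi\|^2=\frac{b^{-2|y|}+(x(y)-\theta)^2}{1+\theta^2}\le2. \tag{S9}$$
The use of $2\times2$ matrices to compare a digit string with a real parameter goes back to Rabin [15].

The Hilbert space is the direct sum of qubits $Q_0,\dots,Q_k$ and single levels $B_0,\dots,B_k$. Let $\rho_l$ be the equal mixture of $\psi\in Q_l$ and the level $B_l$. The source starts in $\rho_0$. The measurement acts on each summand separately, and has three kinds of outcomes.

- **A digit $i$.** The Kraus operator is $\sqrt{q_i}\,G_i$ on each $Q_l$, and $\sqrt{q_i}$ on each $B_l$ with $l<k$.
- **One of $R$ reset symbols.** Each has probability $h/R$. It sends any state of $Q_l$ to $\rho_l$, and sends $B_l$ to $\rho_{l+1}$ for $l<k$.
- **The stop symbol $\dagger$.** It takes the remaining probability and sends the system to $B_k$, which emits only $\dagger$.

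For $h\le1/2$, the stop probability is at least $1/4$ in every state. So this defines a quantum source with $3k+3$ levels.

A *segment* $\sigma$ is a digit string $y$, possibly empty, followed by a reset symbol. Put
$$v(\sigma)=\frac h{2R}\,q(y)\,\|G_y\psi\|^2,\qquad\xi(\sigma)=\|G_y\psi\|^{-2}.$$
Choose $R$ with $R^{1-c}\ge4^c$, and then choose $h$ so that
$$\sum_\sigma v(\sigma)^c=1. \tag{S10}$$
The series converges by (S7). At $h=1/2$ the segments with empty $y$ already contribute at least $1$, so the solution has $h\le1/2$. It depends continuously on $\theta$.

## Proposition 3 and proof

**Proposition 3.** *Put $n_j=b^{2cj}/q(\theta_1\dots\theta_j)^c$. Under (S7), (S8) and (S10), the qubit source is anomalous with exponent $c$, and*
$$\Phi(N)\asymp b^{2cjk}\qquad\text{for } n_j\le N<n_{j+1}.$$

*Proof.* Let $e_l$ be the $l$-th elementary symmetric polynomial. From $\rho_l$, a segment $\sigma$ leads to $\rho_l$ with weight $v(\sigma)$. If $l<k$, it also leads to $\rho_{l+1}$ with weight $v(\sigma)\xi(\sigma)$. Hence
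$$p(\sigma_1\dots\sigma_r)=\prod_{i=1}^rv(\sigma_i)\sum_{l=0}^ke_l(\xi_1,\dots,\xi_r),\qquad\xi_i=\xi(\sigma_i). \tag{S11}$$
By (S10), $v^c$ is a probability law on segments. Let $\mathbb P$ and $\mathbb E$ refer to independent segments with this law.

*Step 1: one segment.* Put $\delta(y)=b^{-|y|}+|x(y)-\theta|$. A segment has *depth* $j\ge0$ if $2b^{-j-1}<\delta(y)\le2b^{-j}$. By (S9), it then has $\xi\asymp b^{2j}$.

The string $\theta_1\dots\theta_j$ has depth $j$. Any string of depth $j$ has length at least $j$, and its prefix $y'$ of length $j$ satisfies $|x(y')-x(\theta_1\dots\theta_j)|\le4b^{-j}$. There are boundedly many such prefixes. Their weights are comparable by (S8), and the sum of $q^c$ over all continuations converges. Therefore
$$\mathbb P(\text{depth}=j)\asymp b^{-2cj}\,q(\theta_1\dots\theta_j)^c=1/n_j. \tag{S12}$$

*Step 2: sums.* Let $n_j\le r<n_{j+1}$, so that $r\asymp n_j$. Use subadditivity for the segments of depth greater than $j$, and Jensen's inequality for the others. This gives
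$$\mathbb E(\xi_1+\dots+\xi_r)^c\lesssim r\sum_{i>j}\frac{b^{2ci}}{n_i}+\Big(r\sum_{i\le j}\frac{b^{2i}}{n_i}\Big)^c\lesssim b^{2cj}. \tag{S13}$$
The last step holds because, by (S7), $b^{2ci}/n_i$ decreases geometrically and $b^{2i}/n_i$ increases geometrically.

*Step 3: the upper bound.* We use a random partition, a standard decoupling device [16]. Give each index $1,\dots,r$ one of $l\ge1$ colours, independently and uniformly. Let $X$ be the product, over the colours, of the sum of the $\xi_i$ of that colour.

For fixed $\xi$ we have $X\le e_l$, and the mean of $X$ is $(l!/l^l)e_l$. So the mean of $X^c$ is at least $(l!/l^l)e_l^c$. For a fixed colouring, the $l$ factors of $X$ are independent. By (S13),
$$\mathbb E\,e_l(\xi_1,\dots,\xi_r)^c\lesssim b^{2cjl}.$$

Every word of length $N$ and positive probability has the form $\sigma_1\dots\sigma_r\,y\,\dagger\dots\dagger$. Here $r\le N$, and the last two parts may be empty. Its probability is at most $2q(y)\,p(\sigma_1\dots\sigma_r)$. Summing $c$-th powers and using (S11) gives
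$$Z_c(N)\lesssim N\,b^{2cjk}\qquad(n_j\le N<n_{j+1}).$$

*Step 4: the lower bound.* Let $r\ge k$ and $n_j\le r<n_{j+1}$. Form $k$ disjoint groups of $\lfloor r/k\rfloor$ segments. By (S12), the probability that every group contains a segment of depth $j$ is at least some $\eta>0$, independent of $r$. On this event, $e_k\gtrsim b^{2jk}$.

Segment lengths have finite mean. By Markov's inequality there is an $\varepsilon>0$ such that, for $r\le\varepsilon N$, the total length is below $N$ with probability at least $1-\eta/2$. Completing such a word to length $N$ with stop symbols retains at least a quarter of its probability.

Sum over $\varepsilon N/2\le r\le\varepsilon N$. The indices $j$ belonging to $r$ and to $N$ differ by a bounded amount. Hence $Z_c(N)\gtrsim Nb^{2cjk}$ for $n_j\le N<n_{j+1}$.

Thus $Z_c$ is unbounded and grows at most polynomially. By Theorem 1 the source is anomalous with exponent $c$, and Eq. (4) identifies $\Phi$. ∎

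## Theorem 2 and proof

**Theorem 2.** *Let $0<c<1$.*

*(a) For every moderate $\Phi$ satisfying Eq. (7) with $kc<\alpha\le\alpha'<k$, there is an anomalous quantum source with $3k+3$ levels, exponent $c$, and $Z_c(N)\asymp N\Phi(N)$.*

*(b) An admissible $g$ obeys Eq. (3) with exponent $c$ if and only if, for some $\beta\ge0$, the function $g(x)/(\ln1/x)^\beta$ is comparable near zero to the entropy of an anomalous quantum source with exponent $c$.*

*(c) Every such $g$ is extensive for a post-selected quantum source.*

*Proof.* (a) Take $I=\{0,b-1\}$, and put $\gamma_0=\alpha/k$ and $\gamma_{b-1}=\alpha'/k$. Define the weights by
$$q_i^c=b^{-2c(1/\gamma_i-1)}.$$
Since $c<\gamma_i<1$, condition (S7) holds for large $b$. A digit $i$ multiplies $n_j$ by $b^{2c/\gamma_i}$.

Choose the digits of $\theta$ recursively. Put
$$E_j=\ln\Phi(n_j)-2cjk\ln b,$$
and take $\theta_{j+1}=b-1$ if $E_j\ge0$, and $\theta_{j+1}=0$ otherwise.

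By Eq. (7), $E_j$ rises by at most a constant along any run of digits $b-1$. It falls by at most a constant along any run of zeros. Each single step is bounded, so $E_j$ is bounded. Thus $\Phi(n_j)\asymp b^{2cjk}$, and Proposition 3 gives (a).

(b) The "if" direction follows from Theorem 1, since multiplication by a power preserves moderate functions.

Conversely, let $g(e^{-t})\asymp e^{-ct}\ell(t)$ with $\ell$ moderate. There is an $A>0$ with
$$\lambda^{-A}\lesssim\ell(\lambda t)/\ell(t)\lesssim\lambda^A\qquad(\lambda,t\ge1).$$
Choose $k$ with $k(1-c)>2A+1$. Then choose an integer $J\ge1$ such that $\beta=Jc$ lies in $(kc+A,\,k-A)$. The function $\Phi(t)=(1+t)^\beta/\ell(t)$ satisfies Eq. (7), and (a) supplies the source.

(c) Take this source, and let $g_0$ be its entropy as constructed in Proposition 1. Add $J+1$ classical levels and a new symbol $*$, which acts only on these levels, by a unipotent Jordan block. Give the first new level initial weight one. The word $*^N$ then has weight $W_N=\sum_{i\le J}\binom Ni\asymp N^J$, while the old words keep their weights.

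Normalize the initial state, multiply all maps by a small common constant, and assign the missing probability to a failure symbol. After post-selection, an old word has probability $p(w)/(1+W_N)$. The word $*^N$ contributes a bounded amount to the entropy.

For $p(w)=e^{-t}$ and large $N$,
$$g\Big(\frac{p(w)}{1+W_N}\Big)\asymp g_0(p(w))\,\Big(\frac{1+t}N\Big)^{\beta}\,\frac{\ell(t+\ln N)}{\ell(t)} .$$
Words with $t>KN$ are negligible for both entropies if $K$ is large. The factor multiplying $g_0$ is bounded for $t\le KN$. It is bounded below for $\varepsilon N\le t\le KN$, for any fixed $\varepsilon>0$.

Apply Theorem 1(a) to the function $g_0(x)(1+\ln1/x)^{-1/2}$. The resulting sum is $O(\sqrt N)$. So the words with $t<\varepsilon N$ contribute $O(\sqrt\varepsilon\,N)$ to $S_{g_0}(N)$ for large $N$. Since $S_{g_0}(N)\asymp N$, taking $\varepsilon$ small proves (c). ∎

## Theorem 3 on the six-level source, and its proof

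Take $c=\frac14$, $k=1$, $b=3$, $I=\{0,1,2\}$, $R=2$ and
$$q_0=q_2=5^{-4},\qquad q_1=3^{-4}.$$
Conditions (S7) and (S8) hold, and $\theta$ can be any point of $[0,1]$. Proposition 3 gives Eq. (8).

**Theorem 3.** *For this family the following statements hold.*

*(a) If $\theta$ is rational and $f$ is the frequency of its ternary digit $1$, then $S_{1/4,d}$ is extensive for*
$$d=-\frac{\ln3}{(1+2f)\ln3+2(1-f)\ln5}.$$

*(b) For Lebesgue-almost every $\theta$, no admissible entropy obeying Eq. (2), for any pair $(c,d)$, is extensive.*

*(c) Two parameters have comparable entropies if and only if $\sup_j|u_j(\theta)-u_j(\theta')|<\infty$. Every measurable map $[0,1]\to\mathbb R^{\mathbb N}$ that is constant on these classes is constant almost everywhere. For almost every pair $(\theta,\theta')$, Eq. (9) holds.*

*Proof.* (a) The digits are eventually periodic, so $u_j=fj+O(1)$. Eq. (8) gives $\Phi_\theta(t)\asymp t^{-d}$ for $t\ge1$, and Eq. (5) applies.

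(b) Suppose such an entropy is extensive. By Theorem 1(c), its first exponent is $1/4$, and $\Phi_\theta$ is comparable to a regularly varying function of index $-d$. Hence
$$\Phi_\theta(\lambda t)/\Phi_\theta(t)\asymp\lambda^{-d}\qquad(t\ge t_0(\lambda)),$$
with constants independent of $\lambda\ge1$.

Almost every $\theta$ has, for each $J$, infinitely many runs of $J$ ones and infinitely many runs of $J$ zeros. Across either kind of run, $\Phi_\theta$ grows by a factor comparable to $3^{J/2}$. Its argument grows by $3^{3J/2}$ across a run of ones, and by $(5\sqrt3)^J$ across a run of zeros. Letting $J\to\infty$ gives two different values of $d$, a contradiction.

(c) Up to a bounded error, $\ln\Phi_\theta$ is a piecewise linear function of $\ln t$ with slopes in $[\frac14,\frac13]$. By Eq. (8),
$$\ln n_j(\theta)-\ln n_j(\theta')=\big(u_j(\theta')-u_j(\theta)\big)\ln\tfrac53 .$$
So at $t=n_j(\theta)$, and up to a bounded error, $\ln(\Phi_{\theta'}/\Phi_\theta)$ equals this quantity times a factor in $[\frac14,\frac13]$. This proves the criterion.

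Changing finitely many digits does not change the class. Under Lebesgue measure the digits are independent. By Kolmogorov's zero-one law, each coordinate of a measurable invariant is constant almost everywhere. So is the whole countable list.

Finally, evaluate the entropy of $\theta$ on the source $\theta'$. By Eq. (5),
$$S_g(N)\asymp\sum_{n\le N}\frac{\Phi_{\theta'}(n)}{\Phi_\theta(n)}\asymp N\,\frac{\Phi_{\theta'}(N)}{\Phi_\theta(N)} .$$
The second comparison holds because the two slopes differ by at most $1/12$. For independent uniform $\theta$ and $\theta'$, the sequence $u_j(\theta')-u_j(\theta)$ is a nondegenerate symmetric random walk. It is almost surely unbounded above and below, which gives Eq. (9). ∎
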